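# The Price of Selecting the Nuisance Kernel in CATE Estimation under Weak Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim (2026) showed that when the outcome regressions lie in a known reproducing kernel Hilbert space (RKHS) with overlap $\kappa$, the conditional average treatment effect (CATE) can be learned as if by regression with $n\kappa$ samples. Selecting the contrast class then costs only $\tilde O(1/(n\kappa))$. We show that this adaptivity does not extend to the nuisance kernel, and we determine the price.

Suppose the outcome regressions depend on one of a fixed number (at least two) of disjoint blocks of $s$ covariates. Each block has overlap $\kappa\le 2^{-2s-1}$, the covariate density is bounded above and below, and the CATE has integer Sobolev smoothness $\gamma>s/2$. Then the minimax squared $L^2$ risk is of order

$$
\min\Big\{1,\ (n\kappa)^{-\frac{2\gamma}{2\gamma+s}}+\frac{1+\kappa^{1/\min(s,\gamma)}(n\kappa)^{1/(2\gamma)}}{n\kappa^3}\Big\}.
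$$

This holds up to logarithms in the first summand and, only when $s=\gamma\ge2$, a factor $\log(1/\kappa)$ in the second. Uniform consistency thus requires $n\kappa^3\to\infty$. For $s=1$, the exponent of $n$ deteriorates even at fixed overlap.

## 1 Introduction

A structured outcome model reduces the overlap needed to estimate treatment effects. Kim (2026) makes this quantitative for kernel models. Overlap is measured by comparing the covariance operators of the two arms in the nuisance RKHS, so the propensity score may equal $0$ or $1$ on parts of the covariate space. Two-stage kernel ridge regression (KRR) then attains the regression rate of the contrast class at sample size $n\kappa$. A validation step selects the contrast class at negligible cost.

The nuisance kernel is fixed throughout that theory, and Kim remarks that it can be tuned on the observed outcomes. However, the overlap condition is specific to the kernel. Two kernels can each have good overlap and fit the observed outcomes almost equally well, while imputing different counterfactuals.

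We ask how much of the guarantee survives when the nuisance kernel must also be selected. We take the most basic library, whose kernels act on different groups of covariates.

### 1.1 Contribution

Our results assume a covariate density bounded above and below and a CATE of integer Sobolev smoothness $\gamma$.

- **Lower bound.** Two candidate kernels on disjoint blocks, each with overlap $\kappa$, already force an extra risk of order $\min\{1,\Psi(n,\kappa)\}$, where
$$
\Psi(n,\kappa):=\frac{1+\kappa^{1/(s\wedge\gamma)}(n\kappa)^{1/(2\gamma)}}{n\kappa^3}.
$$
Our bound loses a factor $\log(1/\kappa)$ when $s=\gamma\ge 2$. The term $1/(n\kappa^3)$ comes from near-collinearity among treated units. The other term comes from smooth staircases whose steps follow a space-filling curve.

- **Matching upper bound.** If two outcome models on different blocks nearly agree on the observed data, their contrasts must be close to functions with $O(1/\kappa)$ values. An isoperimetric argument limits the spread of such smooth functions. Combined with pairwise tests, this shows that no design costs more than $\Psi$.

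For example, take $H^1$ nuisances and an $H^2$ contrast, as in Kim's univariate experiment. If the relevant covariate is known, the risk is $\tilde O((n\kappa)^{-4/5})$. If it is one of two covariates, the minimax risk is

$$
\asymp\ \min\{1,\ n^{-3/4}\kappa^{-7/4}+n^{-1}\kappa^{-3}\}.
$$

Kim's example of weak overlap has $\kappa\asymp n^{-1/3}$. At that level the first rate is $\tilde O(n^{-8/15})$, while the second does not tend to zero.

### 1.2 Related Work

**Kernel methods and CATE rates.** The operator overlap condition comes from work on covariate shift (Wang, 2026). Kim and Wang (2026) study two-stage KRR for continuous treatments. Minimax CATE rates over Hölder classes appear in Gao and Han (2020), Kennedy et al. (2024) and Liu and Neykov (2026). These rate results concern a specified nuisance class.

**Overlap on reduced covariates.** It is known that overlap on an outcome-sufficient reduction of the covariates can replace full overlap (Hansen, 2008; D'Amour et al., 2021). We quantify the cost of not knowing which reduction is the right one. Dong and Ma (2023) bound extrapolation error for additive models under marginal overlap through a spectral gap. Our designs may have no gap, and smoothness takes its place.

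**Adaptation over unions of models.** Between-class moduli of continuity go back to Cai and Low (2004). Selection by pairwise tests is due to Le Cam and Birgé (see Birgé, 2006), and Juditsky and Nemirovski (2022) aggregate estimators over unions of convex sets. Our selection rule adapts these ideas. The new step is the evaluation of the modulus, which also uses the transition-cost argument of Modica and Mortola (1977). Hanneke et al. (2023) show that model selection can be costly in transfer learning for classification.

### 1.3 Notation

We write $|E|$ for Lebesgue measure, $\|\cdot\|$ for the Lebesgue $L^2$ norm on a unit cube, and $s\wedge\gamma=\min(s,\gamma)$. We set $|u|_\gamma^2=\sum_i\|\partial_i^\gamma u\|^2$. Constants may depend on the kernel $K$ and on $s,\gamma,M,B,\sigma$ below, but never on $n$ or $\kappa$. Only $\tilde O$ hides logarithms.

## 2 Problem Setup

### 2.1 Candidate Nuisance Kernels

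We observe $n$ i.i.d. copies of $(x,a,y)\in[0,1]^d\times\{0,1\}\times\mathbb R$. A library $\mathcal S$ consists of $L\ge2$ subsets of $\{1,\dots,d\}$, called blocks, each of size $s$.

Fix an integer $\gamma>s/2$. Let $K$ be a kernel on $[0,1]^s$ with $\sup_x K(x,x)\le\xi$, whose RKHS $\mathcal F$ contains $H^\gamma([0,1]^s)$. The candidate nuisance kernels are $K_S(x,x')=K(x_S,x'_S)$ for $S\in\mathcal S$.

### 2.2 Assumptions

**Assumption 1 (Outcome model).** Consistency and unconfoundedness hold given $x$. For an unknown $S^\star\in\mathcal S$, the potential outcomes satisfy $\mathbb E[y^a\mid x]=f_a^\star(x_{S^\star})$ with $\|f_a^\star\|_{\mathcal F}\le M$. The CATE $h^\star=f_1^\star-f_0^\star$ satisfies $\|h^\star\|_{H^\gamma}\le M$.

**Assumption 2 (Noise).** Given $(x,a)$, the noise is centered and $\sigma$-sub-Gaussian, where $\sigma>0$.

**Assumption 3 (Density).** For all $S,T\in\mathcal S$, the vector $x_{S\cup T}$ has a density with values in $[1/B,B]$.

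**Assumption 4 (Overlap for each candidate).** For every $S\in\mathcal S$, $\kappa\le\mathbb P(a=1\mid x_S)\le1-\kappa$.

Assumption 4 implies Kim's operator overlap condition for every $K_S$. That condition says that, for all $f\in\mathcal F$ and $a'\in\{0,1\}$,

$$
\mathbb E[f(x_S)^2\mathbf 1(a\ne a')]\le\frac1\kappa\Big(\mathbb E[f(x_S)^2\mathbf 1(a=a')]+\frac{\|f\|_{\mathcal F}^2}{n}\Big).\tag{1}
$$

The loss is $\mathcal E(\hat h)=\mathbb E_x|\hat h(x)-h^\star(x)|^2$. Let $\mathfrak R(n,\kappa)=\inf_{\hat h}\sup\mathbb E\,\mathcal E(\hat h)$, with the supremum over all models satisfying Assumptions 1–4.

We use one result of Kim (2026), the $L^2$ bound for Model 1 there. Suppose Assumptions 1–3 hold and (1) holds for $S^\star$. Then two-stage KRR with nuisance kernel $K_{S^\star}$ and contrast space $H^\gamma$ satisfies, with probability at least $1-n^{-10}$,

$$
\mathcal E(\hat h_{S^\star})=\tilde O\big((n\kappa)^{-2\gamma/(2\gamma+s)}\big).\tag{2}
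$$

### 2.3 Fundamental Limits

**Theorem 1 (Lower bound).** Suppose the blocks are pairwise disjoint and $0<\kappa\le2^{-2s-1}$. Unless $s=\gamma\ge2$,

$$
\mathfrak R(n,\kappa)\gtrsim\min\big\{1,\ (n\kappa)^{-\frac{2\gamma}{2\gamma+s}}+\Psi(n,\kappa)\big\}.
$$

If $s=\gamma\ge2$, the same holds with the second summand of $\Psi$ divided by $\log(1/\kappa)$.

**Discussion.** The proof is in Appendix B. It uses uniform covariates, Gaussian noise and $f_0^\star=0$. The competing hypotheses share a propensity score, so revealing that score to the estimator would not help.

## 3 Methodology: Selection by Pairwise Tests

Let $\mathcal G_S$ be the convex set of functions $F(x,a)=f_a(x_S)$ that obey the norm bounds of Assumption 1. Write $h_F=F(\cdot,1)-F(\cdot,0)$. Split the data into halves $\mathcal D_1$ and $\mathcal D_2$.

**1. Candidates.** On $\mathcal D_1$, compute Kim's estimator $\hat h_S$ for each $S\in\mathcal S$. Truncate it at $\pm2M\sqrt\xi$, which bounds $|h^\star|$.

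**2. Hypotheses.** For $S\ne T$, let $\rho_{ST}=\|\hat h_S-\hat h_T\|$ and

$$
\mathcal C_{ST}=\{F\in\mathcal G_S:\|h_F-\hat h_S\|\le\rho_{ST}/3\}.
$$

**3. Votes.** Let $b$ be the least odd integer with $b\ge8+4\log_2L$. Divide $\mathcal D_2$ into $b$ batches of size $N=\lfloor n/(2b)\rfloor$. Evaluating $\mathcal C_{ST}$ and $\mathcal C_{TS}$ at the design points of a batch gives two bounded convex subsets of $\mathbb R^N$.

If these are at positive distance, take the hyperplane that perpendicularly bisects a shortest segment between their closures. The batch votes for the side containing its outcome vector. If exactly one set is empty, it votes for the other. In all remaining cases it votes by a fixed order. The block with the majority *beats* the other.

**4. Selection.** Let $\operatorname{rad}(S)=\max\{\rho_{ST}:T\text{ beats }S\}$, with $\max\emptyset=0$. Return $\hat h=\hat h_{\hat S}$, where $\hat S$ minimizes $\operatorname{rad}$.

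## 4 Upper Bounds for $L^2$-Error

**Theorem 2 (Upper bound).** Under Assumptions 1–4, whether or not the blocks are disjoint,

$$
\mathbb E\,\mathcal E(\hat h)\lesssim\min\Big\{1,\ \tilde O\big((n\kappa)^{-\frac{2\gamma}{2\gamma+s}}\big)+\Psi\big(n/\log L,\ \kappa\big)\Big\}.
$$

**Discussion.** For a fixed library of disjoint blocks, Theorems 1 and 2 give the rate in the abstract. Moreover,

$$
(n\kappa^3)^{-1}\le\Psi(n,\kappa)\le(n\kappa^3)^{-1}+(n\kappa^3)^{-1+1/(2\gamma)}.
$$

So $\mathfrak R(n,\kappa)\to0$ if and only if $n\kappa^3\to\infty$. As in Kim's results, the spectrum of $K$ plays no role.

For single covariates there is no logarithmic gap. With $H^1$ nuisances, operator overlap for the true kernel alone suffices.

**Corollary 3 (One unknown covariate).** Let $s=1$, fix $L\ge2$, and let $0<\kappa\le1/8$. Then, with constants that may depend on $L$,

$$
\mathfrak R(n,\kappa)\asymp
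\begin{cases}
\kappa^{-1}(n\kappa)^{-\frac{2\gamma-1}{2\gamma}}, & \kappa\ge n^{-1/(2\gamma+1)},\\[2pt]
(n\kappa^3)^{-1}, & n^{-1/3}\le\kappa\le n^{-1/(2\gamma+1)},\\[2pt]
1, & \kappa\le n^{-1/3}.
\end{cases}
$$

If $\mathcal F=H^1([0,1])$, the minimax rate is the same when Assumption 4 is replaced by (1) for $S=S^\star$ only.

**Discussion.** At fixed $\kappa$ the exponent falls from $2\gamma/(2\gamma+1)$ to $(2\gamma-1)/(2\gamma)$. The latter is the exponent for point evaluation with a known kernel.

The price disappears when overlap holds for pairs of kernels.

**Proposition 4 (Pairwise overlap).** Suppose Assumptions 1–4 hold and every sum $K_S+K_T$ satisfies operator overlap with parameter $\kappa$. Then Theorem 2 holds with $\log L/(n\kappa)$ in place of $\Psi(n/\log L,\kappa)$.

The proofs are in Appendix E.

# Supplementary Materials

**Roadmap.** Appendix A states two general theorems, which are proved in Appendices C and D. Appendix B proves the lower bound. Appendix E derives the results of Section 4. Appendix F proves the analytic lemma used in Appendix D, and Appendix G lists limitations.

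## A General Theory

Let $\|F\|_P^2=\mathbb E F(x,a)^2$, and define the between-kernel modulus

$$
\omega(\epsilon)=\sup\big\{\|h_F-h_G\|^2:\ F\in\mathcal G_S,\ G\in\mathcal G_T,\ S\ne T,\ \|F-G\|_P^2\le\epsilon\big\}.
$$

Each $\mathcal G_S$ is convex and contains $0$, so $\omega(\tau\epsilon)\le\tau\omega(\epsilon)$ for $\tau\ge1$.

**Theorem A.1 (Oracle inequality).** Under Assumptions 1 and 2, if $N\ge1$,

$$
\mathbb E\big[\|\hat h-h^\star\|^2\mid\mathcal D_1\big]\lesssim\|\hat h_{S^\star}-h^\star\|^2+\omega(1/N).
$$

**Theorem A.2 (Modulus).** Under Assumptions 3 and 4, $\omega(\epsilon)\lesssim\Psi(1/\epsilon,\kappa)$ for all $\epsilon>0$.

In particular $\omega(0)=0$, so the CATE is identified throughout our model.

## B Proof of Theorem 1

Let $x$ be uniform, the noise $N(0,\sigma^2)$, and $f_0^\star=0$. The inclusion $H^\gamma\subset\mathcal F$ is continuous by the closed graph theorem. Hence any $f_1^\star=h^\star$ of small enough $H^\gamma$ norm is admissible.

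With constant propensity $\kappa$, the Kullback–Leibler divergence between two contrasts is $n\kappa\|h-\tilde h\|^2/(2\sigma^2)$. The classical argument (Tsybakov, 2009, Chapter 2) then gives $\min\{1,(n\kappa)^{-2\gamma/(2\gamma+s)}\}$, as Kim (2026) observes.

**Two-point reduction.** Write $x,z\in[0,1]^s$ for the covariates in two of the blocks. Choose a propensity $\pi(x,z)\in\{0,1/2\}$ whose integral over either argument is at least $\kappa$. Assumption 4 then holds for every block. We compare $h^\star=\delta u(x)$ with $h^\star=\delta u(z)$. Suppose that

$$
\operatorname{Var}(u)\gtrsim1,\qquad\|u\|_{H^\gamma}^2\lesssim1+\Lambda,\qquad n\iint\pi(x,z)\,(u(x)-u(z))^2\lesssim\Lambda.\tag{3}
$$

Take $\delta^2=c\min\{1,1/\Lambda\}$ with $c$ small. Both hypotheses are admissible and their divergence is at most $1/2$. Their squared distance is $2\delta^2\operatorname{Var}(u)$. Le Cam's method gives $\mathfrak R\gtrsim\min\{1,1/\Lambda\}$.

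**A diagonal band.** Take $u(x)=x_1$ and $\pi=\frac12\mathbf 1(|x_1-z_1|\le2\kappa)$. Then (3) holds with $\Lambda=n\kappa^3$.

**A staircase.** Let $m=2^{sk}$, where $k$ is the largest integer with $m\le2^{-s-1}/\kappa$. Then $k\ge1$ and $m\asymp1/\kappa$. Set $w=(m/n)^{1/(2\gamma)}$.

List the $2^k$ numbers $\sum_{j=1}^k\beta_j2^{-sj}$, $\beta_j\in\{0,1\}$, in increasing order. Assign to each consecutive difference $\ell$ the width $w(m\ell)^{1/\gamma}$, and let $\theta$ be the sum of these widths.

If $s=1$, all differences equal $1/m$, so $\theta\le wm$. In general, $2^{j-1}$ of the differences have $j$ as their first changed digit, and each of those is at most $2^{-sj}$. Therefore

$$
\theta\le wm^{1/\gamma}\sum_{j=1}^k2^{j(1-s/\gamma)}.
$$

It follows that $\theta\lesssim wm^{1/(s\wedge\gamma)}$, with an extra factor $k$ when $s=\gamma\ge2$. It remains to prove

$$
\mathfrak R\gtrsim\min\{1,\ m^3/(n\theta)\}.
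$$

If $\theta>1/2$, the diagonal band already gives this. Assume $\theta\le1/2$.

Let $\psi:[0,1]\to\mathbb R$ take the listed values, in order, on $2^k$ plateaus of length $(1-\theta)2^{-k}$. Join consecutive plateaus by rescaled copies of a fixed monotone $C^\infty$ step, using the assigned widths. A step of height $\ell$ and width $W$ contributes $C\ell^2W^{1-2\gamma}=CWn/m^3$ to $|\psi|_\gamma^2$. Hence

$$
u(x)=\sum_{i=1}^s2^{i-1}\psi(x_i)\qquad\text{satisfies}\qquad\|u\|_{H^\gamma}^2\lesssim1+n\theta/m^3.
$$

On products of plateaus, $u$ interleaves the binary digits of the $s$ plateau indices. This is the Z-order space-filling curve. So $u$ takes each value $v\in\{0,1/m,\dots,1-1/m\}$ on exactly one product of plateaus, a cube $C_v$ with $2^{-s}/m\le|C_v|\le1/m$. In particular $\operatorname{Var}(u)\gtrsim1$.

Let $v(x)$ be a grid value nearest to $u(x)$. Then $|u-v|\le1/(2m)$ everywhere, and $u=v$ outside a set of measure at most $s\theta$. Define

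$$
\pi(x,z)=\tfrac12\,\mathbf 1\big(z\in C_{v(x)}\ \text{or}\ x\in C_{v(z)}\big).
$$

Both marginal integrals are at least $2^{-s-1}/m\ge\kappa$. Also,

$$
\iint\pi(x,z)(u(x)-u(z))^2\le\frac1m\int(u-v)^2\le\frac{s\theta}{4m^3}.
$$

Thus (3) holds with $\Lambda=n\theta/m^3$. ∎

**Remark.** The lower bound on the density cannot be dropped from Assumption 3. Choose $w$ so that $\theta=1/2$, and let $x,z$ be independent and uniform on $\bigcup_vC_v$. The two hypotheses then generate the same data, for a $\delta>0$ independent of $n$. No estimator is uniformly consistent, even at fixed $\kappa$.

## C Proof of Theorem A.1

Condition on $\mathcal D_1$ and write $S=S^\star$. Fix $\tau\ge1$ and a block $T$ with

$$
\rho_{ST}>3\max\big\{\|\hat h_S-h^\star\|,\ \sqrt{\tau\omega(1/N)}\big\}.\tag{4}
$$

The true regression lies in $\mathcal C_{ST}$. If $\mathcal C_{TS}$ is empty, then $S$ beats $T$, so suppose it is not.

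**Population separation.** Contrasts from the two sets are at distance at least $\rho_{ST}/3$. Hence every $D\in\mathcal C_{ST}-\mathcal C_{TS}$ has $\|D\|_P^2>\tau/N$. Normalize the minimum-norm point of the closure of this convex set. This gives a function $g$ with $\|g\|_P=1$ and $\mathbb E[gD]\ge\sqrt{\tau/N}$ for all such $D$.

**Empirical separation.** Stack the feature maps of $K_S$ and $K_T$ for the two arms. Then $D=\langle\vartheta,\Phi(x,a)\rangle$ with $\|\vartheta\|\le2M$ and $\|\Phi\|^2\le2\xi$, in Hilbert norms. If $P_N$ is the empirical measure of a batch,

$$
\mathbb E\|(P_N-P)(g\Phi)\|^2\le2\xi/N.
$$

By Markov's inequality, outside an event of probability $O(\tau^{-1/2})$,

$$
P_Ng^2\le\sqrt\tau\qquad\text{and}\qquad P_N(gD)\ge\tfrac12\sqrt{\tau/N}\quad\text{for all }D.
$$

Cauchy–Schwarz then gives $NP_ND^2\ge\sqrt\tau/4$ for all $D$.

**Voting.** On this event, a wrong vote requires the noise to have a component of at least $\tau^{1/4}/4$ along a unit vector determined by the design. This has conditional probability at most $16\sigma^2/\sqrt\tau$.

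Each batch therefore errs with probability at most $C_0/\sqrt\tau$. So $T$ beats $S$ with probability at most

$$
2^b(C_0/\sqrt\tau)^{b/2}=(C_1/\tau)^{b/4},\qquad C_1=16C_0^2.
$$

For $\tau\ge2C_1$, a union bound shows that some $T$ satisfying (4) beats $S$ with probability at most $(C_1/\tau)^2$. Integrating over $\tau$ gives

$$
\mathbb E[\operatorname{rad}(S)^2\mid\mathcal D_1]\lesssim\|\hat h_S-h^\star\|^2+\omega(1/N).
$$

If $\hat S\ne S$, one of them beats the other. Hence $\rho_{S\hat S}\le\max\{\operatorname{rad}(S),\operatorname{rad}(\hat S)\}=\operatorname{rad}(S)$. The triangle inequality finishes the proof. ∎

## D Proof of Theorem A.2

### D.1 Smooth Functions Close to Their Own Quantiles

Let $h,\tilde h\in H^\gamma([0,1]^s)$, and let $\nu$ be the average of their laws under Lebesgue measure. For $m=2^k\ge2$, define

$$
q_i=\inf\{v:\nu((-\infty,v])\ge i/m\},\qquad 1\le i<m.
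$$

We use two properties of these quantiles.

- **(Q1)** Every interval of $\nu$-mass greater than $1/m$ contains some $q_i$.
- **(Q2)** $\nu([q_i,q_j])\ge(j-i)/m$ for $i<j$.

**Lemma D.1.** Let $V$ consist of the $q_i$ and at most four further points. For $0<w\le1$, put

$$
\mathsf E=\sum_{u\in\{h,\tilde h\}}\Big(\|\operatorname{dist}(u,V)\|^2+w^{2\gamma}|u|_\gamma^2\Big).
$$

Outside a set of measure at most $2/m$, each of $h,\tilde h$ takes values in an interval of length at most $R$, where

$$
R^2\lesssim m^2\big(1+w^{-1}m^{-1/(s\wedge\gamma)}\big)\,\mathsf E.
$$

The proof is in Appendix F.

### D.2 Agreement on Observed Outcomes Forces Quantization

Call $x\in[0,1]^s$ a row and $z\in[0,1]^s$ a column. Given functions $f_a(x),g_a(z)$ and tolerances $\eta(x),\tilde\eta(z)\ge0$, define

$$
Z_a(x)=\{z:|f_a(x)-g_a(z)|\le\eta(x)\},\qquad X_a(z)=\{x:|f_a(x)-g_a(z)|\le\tilde\eta(z)\}.
$$

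**Proposition D.2.** Let $0<\alpha\le1$. Suppose that almost every row satisfies

$$
|Z_0(x)|\ge\alpha,\qquad|Z_1(x)|\ge\alpha,\qquad|Z_0(x)\cup Z_1(x)|\ge1-\alpha/4,\tag{5}
$$

and that almost every column satisfies the same bounds for $X_0(z),X_1(z)$. If $h=f_1-f_0$ and $\tilde h=g_1-g_0$ belong to $H^\gamma$, then for $0<w\le1$,

$$
\iint(h(x)-\tilde h(z))^2\lesssim\frac1{\alpha^2}\Big(1+\frac{\alpha^{1/(s\wedge\gamma)}}w\Big)\Big(\|\eta\|^2+\|\tilde\eta\|^2+w^{2\gamma}\big(|h|_\gamma^2+|\tilde h|_\gamma^2\big)\Big).
$$

No smoothness of $f_a$ or $g_a$ individually is needed.

*Proof.* Discard the exceptional null sets. Enlarging the tolerances preserves (5), so we may round them up to multiples of an arbitrarily small positive number. The minima below are then attained. Let $m$ be the least power of two with $m\ge16/\alpha$.

**Step 1: the contrasts are close to a finite set.** Call a row $x$ *central* if

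$$
\big|\{z:\ |f_a(x)-g_a(z)|\le3\eta(x)\text{ for both }a\}\big|\ge3\alpha/4.
$$

For a central row, the interval $h(x)\pm6\eta(x)$ has $\nu$-mass at least $3\alpha/8>1/m$. By (Q1) it contains a quantile.

Call rows $x,x'$ *apart in arm $a$* if $|f_a(x)-f_a(x')|>\eta(x)+\eta(x')$. In that case $Z_a(x)$ and $Z_a(x')$ are disjoint. We need two facts.

(i) If $\eta(x')\le\eta(x)$ and the rows are apart in exactly one arm, then $x$ is central. Indeed, suppose that arm is $1$. By (5), $Z_1(x)\cap Z_0(x')$ has measure at least $3\alpha/4$. On this set $|f_1(x)-g_1(z)|\le\eta(x)$ and $|f_0(x)-g_0(z)|\le\eta(x)+2\eta(x')\le3\eta(x)$.

(ii) No three rows are pairwise apart in both arms. Otherwise the measures of their three sets $Z_0\cup Z_1$ would sum to at most $2$, contradicting (5).

Let $x^1$ minimize $\eta$ among noncentral rows. Let $x^2$ minimize $\eta$ among noncentral rows that are apart from $x^1$ in both arms. Omit either point if the corresponding set is empty.

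By (i) and (ii), every noncentral row $x$ has some $x^j$ with $\eta(x^j)\le\eta(x)$ from which it is apart in neither arm. Then $|h(x)-h(x^j)|\le4\eta(x)$.

Form $V$ by adding $h(x^1)$, $h(x^2)$ and the two analogous column values to the quantiles. We obtain

$$
\operatorname{dist}(h,V)\le6\eta,\qquad\operatorname{dist}(\tilde h,V)\le6\tilde\eta.\tag{6}
$$

**Step 2: both contrasts are close to one constant.** By Lemma D.1, there are numbers $\mu,\tilde\mu$ with $|h-\mu|\le R$ and $|\tilde h-\tilde\mu|\le R$, each outside a set of measure at most $\alpha/8$. Put

$$
\bar R=R+\sqrt{8(\|\eta\|^2+\|\tilde\eta\|^2)/\alpha}.
$$

Call a row *good* if $|h(x)-\mu|\le\bar R$ and $\eta(x)\le\bar R$, and define good columns in the same way. By Markov's inequality, the bad rows and the bad columns each have measure at most $\alpha/4$.

Fix any row $x$. By (5), there are good columns $z_0\in Z_0(x)$ and $z_1\in Z_1(x)$. There is also a good row

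$$
x'\in X_1(z_0)\cap\big(X_0(z_1)\cup X_1(z_1)\big),
$$

because this set has measure at least $3\alpha/4$. Write $\approx$ for equality up to $O(\bar R+\eta(x))$. Then

$$
f_0(x)\approx g_0(z_0),\qquad f_1(x)\approx g_1(z_1),\qquad f_1(x')\approx g_1(z_0).
$$

- If $x'\in X_1(z_1)$, then $g_1(z_1)\approx g_1(z_0)$. So $h(x)\approx\tilde h(z_0)\approx\tilde\mu$.
- If $x'\in X_0(z_1)$, then $h(x)+h(x')\approx\tilde h(z_0)+\tilde h(z_1)$. So $h(x)\approx2\tilde\mu-\mu$.

Taking $x$ good gives $|\mu-\tilde\mu|\lesssim\bar R$ in either case. Consequently every row satisfies $|h(x)-\mu|\lesssim\bar R+\eta(x)$. By symmetry, every column satisfies $|\tilde h(z)-\mu|\lesssim\bar R+\tilde\eta(z)$.

Integrating gives $\iint(h-\tilde h)^2\lesssim\bar R^2$. Lemma D.1 and (6) bound $\bar R^2$ as claimed. ∎

### D.3 Completion of the Proof

Take $F=f_a(x_S)$ and $G=g_a(x_T)$ as in the definition of $\omega(\epsilon)$. If $\epsilon>\kappa$, then $\Psi(1/\epsilon,\kappa)\ge1$ and the claim follows from boundedness. Assume $\epsilon\le\kappa$.

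First let $S,T$ be disjoint. Let $p_a(x,z)$ be the joint density of their covariates and of the treatment value $a$. Assumptions 3 and 4 give

$$
1/B\le p_0+p_1\le B,\qquad\int p_a(x,z)\,dz\ge\kappa/B.
$$

Define

$$
e(x)=\sum_a\int p_a(x,z)(f_a(x)-g_a(z))^2\,dz,\qquad\eta(x)^2=8B^3e(x)/\kappa.
$$

By Markov's inequality, $\sum_a\int_{Z_a(x)^c}p_a\,dz\le\kappa/(8B^3)$. Hence

$$
|Z_a(x)|\ge\frac\kappa{2B^2},\qquad\big|(Z_0(x)\cup Z_1(x))^c\big|\le\frac\kappa{8B^2}.
$$

This is (5) with $\alpha=\kappa/(2B^2)$, and $\|\eta\|^2\lesssim\|F-G\|_P^2/\kappa$. The columns are handled in the same way. Proposition D.2 yields

$$
\|h_F-h_G\|^2\lesssim\frac1{\kappa^2}\Big(1+\frac{\kappa^{1/(s\wedge\gamma)}}w\Big)\Big(\frac\epsilon\kappa+w^{2\gamma}\Big).\tag{7}
$$

If $S\cap T\ne\emptyset$, apply the same argument for almost every fixed value of $x_{S\cap T}$, in dimension $s'=|S\setminus T|\le s$. The bound of Proposition D.2 is linear in the squared norms, and $\alpha^{1/(s'\wedge\gamma)}\le\alpha^{1/(s\wedge\gamma)}$. Integrating over $x_{S\cap T}$ again gives (7).

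Finally, choose $w=(\epsilon/\kappa)^{1/(2\gamma)}$. ∎

## E Proofs of the Main Results from the General Theory

**Proof of Theorem 2.** Truncation makes the loss $O(1)$, which also covers the case $N=0$. Otherwise $N\asymp n/\log L$. By Assumption 3, $\mathcal E(\hat h_S)\asymp\|\hat h_S-h^\star\|^2$ for every $S$. Combine (2) with Theorems A.1 and A.2. ∎

**Proof of Proposition 4.** Let $D=F-G$ with $F\in\mathcal G_S$ and $G\in\mathcal G_T$. Each $D(\cdot,a')$ has squared norm at most $2M^2$ in the RKHS of $K_S+K_T$. Operator overlap gives

$$
\mathbb E D(x,a')^2\le(1+1/\kappa)\|D\|_P^2+2M^2/(n\kappa).
$$

Thus $\omega(\epsilon)\lesssim(\epsilon+1/n)/\kappa$. Apply Theorem A.1 and (2). ∎

**Proof of Corollary 3.** For $s=1$,

$$
\Psi(n,\kappa)=(n\kappa^3)^{-1}+\kappa^{-1}(n\kappa)^{-(2\gamma-1)/(2\gamma)}.
$$

If $n\kappa^3\le1$, Theorems 1 and 2 give constant risk. Otherwise $n\kappa\ge n^{2/3}$. Since $(2\gamma-1)/(2\gamma)<2\gamma/(2\gamma+1)$, the term $\Psi$ absorbs (2), including its logarithms. This proves the first claim.

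Now let $\mathcal F=H^1$ and assume only (1) for $S^\star$. The model is larger, so the lower bound persists. For the upper bound we may assume that $n\kappa$ exceeds a large constant.

*Screening.* Divide $[0,1]$ into equal bins of width $r\asymp(n\kappa)^{-1/2}$, with $r^2\ge60B/(n\kappa)$. The unit-height tent function $f$ on a bin $Q$ has $\mathbb Ef^2\ge r/(3B)$ and $\|f\|_{H^1}^2\le5/r$. So (1) gives, for both values of $a'$,

$$
\mathbb P(x_{S^\star}\in Q,\ a=a')\ge\frac{\kappa r}{6B}-\frac5{nr}\ge\frac{\kappa r}{12B}.
$$

Retain only the covariates whose empirical bin-and-arm frequencies on $\mathcal D_1$ are all at least $\kappa r/(24B)$. Return $0$ if none is retained.

By Chernoff bounds, $S^\star$ is retained and every retained covariate has all bin-and-arm probabilities at least $\kappa r/(48B)$, except with probability $O(r^{-1}e^{-c\sqrt{n\kappa}})=O(1/(n\kappa))$.

*The modulus of the retained library.* Consider two such covariates, and define $e(x)$ as in Appendix D.3. For $x\in Q$, let $\bar e_Q$ be the mean of $e$ on $Q$, and put

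$$
\eta(x)=\sum_a\operatorname{osc}_Qf_a+\sqrt{C(e(x)+\bar e_Q)/\kappa},\qquad C=384B^3.
$$

If $z\notin Z_a(x)$, then $|f_a(x')-g_a(z)|^2>C\bar e_Q/\kappa$ for every $x'\in Q$. Markov's inequality gives $\int_{Q\times Z_a(x)^c}p_a\le\kappa r/C$. Hence $|Z_a(x)|\ge\alpha:=\kappa/(96B^2)$.

As in Appendix D.3, the term $e(x)$ ensures $|(Z_0\cup Z_1)^c|\le B\kappa/C=\alpha/4$. So (5) holds, and

$$
\|\eta\|^2\lesssim r^2\sum_a\|f_a'\|^2+\epsilon/\kappa\lesssim(\epsilon+1/n)/\kappa.
$$

The same is true for columns. Thus (7), and with it $\omega(\epsilon)\lesssim\Psi(1/\epsilon,\kappa)$, holds for $\epsilon\ge1/n$. The retained library depends only on $\mathcal D_1$, so Theorem A.1 applies to it. Together with (2), this gives the upper bound. ∎

## F Proof of Lemma D.1

Since $\gamma>s/2$, both functions are continuous. They also belong to $H^\gamma$ on almost every axis-parallel line. For a univariate function $u$, its *energy* on an interval $J$ is

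$$
\int_J\big(\operatorname{dist}(u,V)^2+w^{2\gamma}|u^{(\gamma)}|^2\big).
$$

### F.1 Preliminaries

For $1\le j\le k$, let

$$
I_j=\{v:\ |\{h\le v\}|\ge2^{-j}\ \text{and}\ |\{h\ge v\}|\ge2^{-j}\}.
$$

These are increasing compact intervals that contain the medians of $h$, and $|\{h\notin I_j\}|\le2^{1-j}$. Define $\tilde I_j$ in the same way from $\tilde h$. Put $U_j=I_j\cup\tilde I_j$ and $U_0=\emptyset$. It suffices to bound $R:=|U_k|$, which we may assume is positive.

**The case $\gamma=1$.** Here $s=1$. The set $V$ cuts the range of $h$ into at most $m+4$ intervals, so

$$
\frac{(\operatorname{osc}h)^2}{4(m+4)}\le\int_{h([0,1])}\operatorname{dist}(v,V)\,dv\le\int_0^1\operatorname{dist}(h,V)\,|h'|\le\frac{\mathsf E}{2w}.
$$

The same holds for $\tilde h$, which proves the lemma. From now on, $\gamma\ge2$.

**Few quantiles lie in the tails.** For $0\le j\le k$, the complement of $U_j$ consists of at most three intervals and has $\nu$-mass at most $2^{1-j}$. By (Q2), it contains $O(m2^{-j})$ points of $V$. An interval of length $l$ that avoids $V$ contributes at least $l^3/12$ to $\int\operatorname{dist}(v,V)^2dv$. By convexity, every bounded interval $\Gamma$ satisfies

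$$
\int_\Gamma\operatorname{dist}(v,V)^2\,dv\gtrsim\frac{|\Gamma\setminus U_j|^3}{(m2^{-j})^2}.\tag{8}
$$

**A dichotomy on intervals.** Let $u\in H^\gamma(J)$, let $0<t\le|J|$, and let $A>0$ satisfy $A\ge\operatorname{osc}_Ju$. Then

$$
t^{2\gamma}\int_J|u^{(\gamma)}|^2\ge tA^2\qquad\text{or}\qquad\int_J\operatorname{dist}(u,V)^2\gtrsim\frac tA\int_{u(J)}\operatorname{dist}(v,V)^2\,dv.\tag{9}
$$

To see this, apply the Sobolev inequality on subintervals of length $t$:

$$
\|u'\|_\infty\lesssim A/t+t^{\gamma-3/2}\|u^{(\gamma)}\|_{L^2(J)}.
$$

If the first alternative fails, then $\|u'\|_\infty\lesssim A/t$. The second alternative follows from $\int_{u(J)}\operatorname{dist}(v,V)^2dv\le\int_J\operatorname{dist}(u,V)^2|u'|$.

We prove two bounds, and the smaller one is the lemma:

$$
R^2\lesssim\big(m^2+m^{2-1/\gamma}/w\big)\,\mathsf E,\tag{10}
$$

$$
R^2\lesssim\big(m^2+m^{2-1/s}/w\big)\,\mathsf E.\tag{11}
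$$

### F.2 The Cost of Crossing the Range: Proof of (10)

Since $R=\sum_{j=1}^k|U_j\setminus U_{j-1}|$, some $j$ satisfies $|U_j\setminus U_{j-1}|\gtrsim2^{-j/6}R$. Exchanging the functions if necessary, $\Omega=I_j\setminus U_{j-1}$ has $|\Omega|\gtrsim2^{-j/6}R$.

Let $\mu$ be a median of $h$. At least half of $\Omega$ lies on one side of $\mu$, say in $[\mu,\max I_j]$. The other case is symmetric.

Draw independent uniform points $X,X'$, and join them by changing one coordinate at a time. Each of the $s$ lines used is uniform among the lines in its direction. Their total energy therefore has expectation at most $s\mathsf E$.

With probability at least $2^{-j-1}$, we have $h(X)\le\mu$ and $h(X')\ge\max I_j$. On this event, the range $\Gamma$ of $h$ on one of the lines satisfies $|\Gamma\setminus U_{j-1}|\ge|\Omega|/(2s)$. We also have $|\Gamma\setminus U_{j-1}|\ge|\Gamma|-R$. With $A=|\Gamma|+R$, these two bounds give

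$$
|\Gamma\setminus U_{j-1}|\gtrsim2^{-j/6}A.
$$

Put $m_j=m2^{-j}$ and $t=\min\{1,wm_j^{1/\gamma}\}$, so that $t^{2\gamma}\le m_j^2w^{2\gamma}$. By (8) and (9), this line has energy $\gtrsim2^{-j/2}tR^2/m_j^2$. Taking expectations,

$$
R^2\lesssim2^{3j/2}\big(m_j^2+m_j^{2-1/\gamma}/w\big)\,\mathsf E.
$$

Since $2-1/\gamma\ge3/2$, this implies (10).

### F.3 The Cost of Enclosing Each Level: Proof of (11)

**Claim.** Let $\Gamma\ne\mathbb R$ be an open interval, possibly a half-line, and put $\ell=\min\{|\Gamma|,R\}$. Suppose its finite endpoints are at distance at least $\Delta$ from $V$, where $0<\Delta\le\ell$. Let $u\in\{h,\tilde h\}$ and $E=u^{-1}(\Gamma)$. If $1/m\le|E|\le1/2$, then

$$
\int_E\Big(\operatorname{dist}(u,V)^2+w^{2\gamma}\sum_i|\partial_i^\gamma u|^2\Big)\gtrsim\frac{\Delta^3}{\ell}\cdot\frac{\min\{1,wm^{1/s}\}}m.\tag{12}
$$

*Proof of the claim.* Let $E_i$ be the set of $x\in E$ such that $x+te_i\in[0,1]^s\setminus E$ for some $|t|\le w$. Splitting a longer shift into steps of length at most $w$ gives, for every $t$,

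$$
|\{x\in E:x+te_i\in[0,1]^s\setminus E\}|\le(1+|t|/w)\,|E_i|.
$$

Partition the cube into subcubes of side $\lambda=1/\lfloor(2|E|)^{-1/s}\rfloor\asymp|E|^{1/s}$. Each has volume at least $2|E|$. Let $X$ be uniform, and draw $X'$ uniformly from the subcube containing $X$. Changing coordinates one at a time,

$$
\frac{|E|}2\le\mathbb P(X\in E,\ X'\notin E)\le2\Big(1+\frac\lambda w\Big)\sum_i|E_i|.
$$

Therefore

$$
\sum_i|E_i|\gtrsim\min\{|E|,\ w|E|^{1-1/s}\}\ge\frac{\min\{1,wm^{1/s}\}}m.\tag{13}
$$

Now take a line in direction $i$, and a component $J_0$ of $E$ on that line which meets $E_i$. This component is not the whole line. So at one of its endpoints, $u$ equals a finite endpoint of $\Gamma$. Let $J\subset J_0$ be the adjacent subinterval of length $t=\min\{|J_0|,w\}$. Then $|E_i\cap J_0|\le2t$.

We show that the energy on $J$ is $\gtrsim t\Delta^3/\ell$. Put $A=\operatorname{osc}_Ju\le|\Gamma|$.

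- If $A\le\Delta/2$, then $\operatorname{dist}(u,V)\ge\Delta/2$ on $J$. The energy is at least $t\Delta^2/4$.
- If $A>\Delta/2$ and the first alternative of (9) holds, the energy is again at least $t\Delta^2/4$, because $t\le w$.
- Otherwise, $u(J)$ contains an interval of length $\Delta/2$ on which $\operatorname{dist}(\cdot,V)\ge\Delta/2$. Using also (8) with $j=k$, the energy is $\gtrsim(t/A)\max\{\Delta^3,(A-R)_+^3\}$. If $A\le2R$, then $A\le2\ell$ and the first entry suffices. If $A>2R$, the second entry gives $\gtrsim tA^2\ge t\Delta^2$.

Sum over components, integrate over lines, and sum over directions. The left side of (12) is then $\gtrsim(\Delta^3/\ell)\sum_i|E_i|$. Together with (13), this proves the claim. ∎

**Choice of scale.** Exchanging the functions if necessary, assume $|I_k|\ge R/2$. The quantiles cut $I_k$ into at most $m$ gaps, with lengths $l_1\ge l_2\ge\cdots$. Since $\sum_{r\le m}r^{-2/3}\le3m^{1/3}$, some $r$ satisfies

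$$
l_r\ge\frac{R}{6\,m^{1/3}r^{2/3}}.
$$

Put $\Delta=l_r/10$, so that $r^2\Delta^3\gtrsim R^3/m$. The set $V$ has at most four points besides the quantiles. So each of the $r$ longest gaps has an interior point at distance at least $\Delta$ from $V$. Call these points $v_1<\dots<v_r$.

**Few gaps ($r<20$).** Both $\{h<v_1\}$ and $\{h>v_1\}$ have measure at least $1/m$, and one of them has measure at most $1/2$. Apply the claim to the corresponding half-line, with $\ell=R$.

**Many gaps ($r\ge20$).** The $\lfloor(r-1)/2\rfloor$ intervals $\Gamma_i=(v_{2i-1},v_{2i+1})$ are disjoint subsets of $I_k$. Each contains a closed gap whose endpoints are distinct quantiles. By (Q2), $\nu(\Gamma_i)\ge1/m$, so its preimage under $h$ or under $\tilde h$ has measure at least $1/m$.

At least half of the $\Gamma_i$ have length $O(R/r)$. At most two of them have a preimage of measure greater than $1/2$ under either function. So the claim applies, with $\ell\lesssim R/r$, to $\gtrsim r$ of the intervals. For each function the preimages are disjoint, and the bounds add.

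In both cases,

$$
\mathsf E\gtrsim\frac{r^2\Delta^3}R\cdot\frac{\min\{1,wm^{1/s}\}}m\gtrsim\frac{R^2}{m^2}\min\{1,wm^{1/s}\}.
$$

This is (11), and the lemma follows. ∎

## G Limitations

The results concern $L^2$ loss, integer smoothness, and kernels that act on subsets of coordinates. The lower bound is for disjoint blocks, and we do not claim that the dependence on $L$ in Theorem 2 is sharp. A factor $\log(1/\kappa)$ separates our bounds on the price of selection when $s=\gamma\ge2$.

The lower bound also applies under operator overlap, since that condition is weaker than Assumption 4. We prove a matching upper bound under operator overlap alone only for $s=1$ and $\mathcal F=H^1$. The estimator uses $M$, $\gamma$ and $\kappa$, its screening step also uses $B$, and we do not study its computational cost.
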